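# LOCAL SUPERLINEAR CONVERGENCE OF SECANT-TYPE METHODS AT REGULAR SOLUTIONS OF BOUNDARY VALUE PROBLEMS WITH MEASURABLE NONLINEARITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Dirichlet problem for $\Delta u+\mu(u)+g=0$ in a smooth bounded domain of $\mathbb R^d$, near a solution at which divided differences with small constant increments are uniformly invertible. Suppose that its critical points are interior and nondegenerate. Then a secant-like method with a spatially constant shift converges locally and superlinearly for every bounded Borel function $\mu$ which, at the finitely many critical values, is continuous ($d\ge3$), Hölder ($d=2$), or Hölder with exponent above $1/2$ ($d=1$). For Lipschitz $\mu$ and $d\geq 2$, the unmodified secant-like methods retain their classical R-orders at such solutions. If $\mu$ is Hölder with exponent above $1/2$, the shifted method is locally superlinear at every solution, for an open dense set of Hölder data $g$ with $\min g+\inf\mu>0$. An example shows that the exponent $1/2$ is sharp for this method when $d=1$.

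*2020 Mathematics Subject Classification.* 65J15, 47H30, 35J61.

*Key words and phrases.* non-differentiable operator equation, secant-like method, ball of convergence, superlinear convergence, measurable nonlinearity.

## 1. Introduction

Let $F$ map a Banach space $X$ into itself. We want to compute an isolated solution $u^\star$ of

$$F(u)=0 \tag{1.1}$$

when no derivative of $F$ is available. The usual substitute is a first order divided difference, that is, a bounded linear operator $[y,u;F]$ with

$$[y,u;F](y-u)=F(y)-F(u). \tag{1.2}$$

Hernández and Rubio [8] studied the secant-like methods

$$\begin{cases} y_n=\lambda u_n+(1-\lambda)u_{n-1},\qquad \lambda\in[0,1],\\ u_{n+1}=u_n-[y_n,u_n;F]^{-1}F(u_n),\qquad n\ge0,\end{cases} \tag{1.3}$$

which join the Secant method ($\lambda=0$) to Newton's method ($\lambda=1$). Their local analysis for non-differentiable operators [9] rests on two conditions:

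(A1) $\|[u^\star,\widehat u;F]^{-1}\|\le\gamma$ for an auxiliary point $\widehat u\ne u^\star$;

(A2) $\|[y,u;F]-[y',u';F]\|\le\omega(\|y-y'\|,\|u-u'\|)$, where $\gamma\omega(0,0)$ is small but may be positive.

Argyros and Ren [1] enlarged the resulting ball of convergence by using centered and affine invariant conditions. The convergence obtained in this way is linear.

A standard application is the conservative problem $u''+\mu(u)=0$, see [1, 10]. We consider it in any dimension:

$$\Delta u+\mu(u)+g=0\ \text{ in } D\subset\mathbb R^d,\qquad u=b\ \text{ on }\partial D. \tag{1.4}$$

Let $G$ be the Dirichlet Green operator of $-\Delta$, and let $f$ solve (1.4) with $\mu=0$. Then

$$F(u)=u-f-G\mu(u),\qquad [y,u;F]h=h-G\Big(\frac{\mu(y)-\mu(u)}{y-u}\,h\Big). \tag{1.5}$$

When (A2) is verified in the usual pointwise way, $\mu$ must be Lipschitz and the jumps of $\mu'$ must be small.

Faster convergence is known when $\mu$ has more structure. Semismooth Newton methods in function spaces apply to Lipschitz semismooth nonlinearities [4, 5, 11, 20]. Superlinear secant methods for scalar and composite semismooth equations are given in [15]. A single kink is harmless if the corresponding level set of the solution is null, see for example [16]. The closest result known to us is that of D. and G. Wachsmuth [21], who differentiate the signum nonlinearity at functions crossing zero transversally and deduce fast convergence of Newton's method. We know of no superlinear result for (1.4) that allows a nowhere differentiable or an everywhere discontinuous $\mu$.

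In the present paper we show that, at a solution with nondegenerate critical points, regularity of $\mu$ is needed only at the critical values. If $\mu$ is not Lipschitz, the quotient in (1.5) may be meaningless where $y=u$. We therefore also consider the method whose second node is a constant shift of the first:

$$\begin{cases}\delta_n=\big(\|F(u_n)\|+(1-\lambda)\|u_n-u_{n-1}\|\big)^{1/k},\\ u_{n+1}=u_n-[u_n+\delta_n,u_n;F]^{-1}F(u_n),\qquad n\ge0.\end{cases} \tag{1.6}$$

Here $k=1$, except in one case specified in Section 2. Increments of this kind are classical [14]. A step costs two evaluations of $\mu(\cdot)$, one residual norm and one linear Dirichlet problem with a bounded potential.

We assume that (A1) holds uniformly for $\widehat u=u^\star+\delta$ along a sequence of constants $\delta\to0$, and we work in a suitable space $W^{1,p}(D)$. All convergence statements are local.

1. If $u^\star$ has only interior nondegenerate critical points, then (1.6) is Q-superlinear for every bounded Borel $\mu$ that is regular at the critical values. Regular means continuous for $d\ge3$, Hölder for $d=2$, and Hölder with exponent above $1/2$ for $d=1$.
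2. At such a solution, an $\alpha$-Hölder $\mu$ gives (1.6) the error estimate that classically requires a $\beta$-Hölder *derivative*. Here $\beta$ can be arbitrarily close to $\alpha$ if $d\ge2$, and $\beta=\alpha-1/2>0$ if $d=1$. No exponent above these limits is possible.
3. If $\mu$ is Lipschitz and $\nabla u^\star\neq0$ almost everywhere, the original methods (1.3) are Q-superlinear, however large or numerous the kinks are. If $d\ge2$ and the critical points are interior and nondegenerate, their R-order is at least $(1+\sqrt5)/2$, and at least $2$ for $\lambda=1$.
4. If $\mu$ is bounded and $\alpha$-Hölder with $\alpha>1/2$, then for generic Hölder $g$ with $\min g+\inf\mu>0$ there are finitely many solutions, and (1.6) is Q-superlinear at each. Here no assumption on the solutions is needed.

The idea is to write $\mu'(u^\star)$ as the derivative of $\mu(u^\star)$ along the field $\nabla u^\star/|\nabla u^\star|^2$, and to let $G$ absorb that derivative. This is the integration by parts of the method of non-stationary phase. Related regularizing effects are known for ordinary differential equations [2, 3]. The main work is to make the estimate uniform over nearby functions and to control the critical points.

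Section 2 gives the convergence analysis and the results on isolated solutions. Section 3 contains examples.

## 2. Local convergence analysis of methods (1.3) and (1.6)

Let $D$ be a bounded connected open set with smooth boundary, let $b$ be smooth and $g\in L^\infty(D)$, and let $\mu$ be a bounded Borel function. Fix $2<p<\infty$ and let $X=W^{1,p}(D)$, with any norm $\|\cdot\|$ equivalent to the usual one. We write $B(u,R)$ for balls of $X$, $\|\cdot\|_m$ for the $L^m$ norm, and $W^{-1,p}$ for the dual of $W_0^{1,p'}(D)$. We use three known facts.

(F1) $G$ is an isomorphism of $W^{-1,p}$ onto $W^{1,p}_0$, and is bounded from $L^m$ to $W^{2,m}$ for $1<m<\infty$ [7, 18]. Hence every solution lies in all these spaces $W^{2,m}$ and in $C^1(\overline D)$.

(F2) Let $M$ be Lipschitz, and let $M'$ be any bounded Borel function equal almost everywhere to its derivative. Then $\nabla M(u)=M'(u)\nabla u$, and $u\mapsto M(u)$ is continuous on $X$ [12].

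(F3) For $1<t<d$ one has $\|ah\|_t\le C\|a\|_{d,\infty}\|h\|_{W^{1,t}}$, where $\|\cdot\|_{d,\infty}$ is the weak $L^d$ norm. This combines the Hölder and Sobolev inequalities in Lorentz spaces [13].

For Lipschitz $\mu$ we fix a representative $\mu'$ as in (F2), and read the quotient in (1.5) as $\int_0^1\mu'(u+\tau(y-u))\,d\tau$.

Let $u^\star$ be a solution. We say that its critical points are *interior and nondegenerate* if there are a finite, possibly empty, set $Z\subset D$ and a constant $c\geq1$ with

$$c^{-1}\rho\le|\nabla u^\star|\le c\rho,\qquad \rho=\min\{1,\operatorname{dist}(\cdot,Z)\}. \tag{2.1}$$

We suppose:

(C1) There are $\gamma>0$ and constants $\widehat\delta_j\downarrow0$ with $\|[u^\star+\widehat\delta_j,u^\star;F]^{-1}\|\le\gamma$.

We call $u^\star$ *regular* if, in addition, **one** of the following holds:

(C2) $\mu$ is Lipschitz, $\nabla u^\star\ne0$ almost everywhere, and $p>d$.

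(C3) $\mu$ is $\alpha$-Hölder with $1/2<\alpha\le1$, $u^\star\in C^2(\overline D)$, $\nabla u^\star$ and $\nabla^2u^\star$ have no common zero in $\overline D$, and $p>d$.

(C4) (2.1) holds, $|\mu(t)-\mu(t_0)|\le C|t-t_0|^\alpha$ for all $t\in\mathbb R$ and $t_0\in u^\star(Z)$, where $0<\alpha\le1$, and $(1-\alpha)p<d<p$.

(C5) (2.1) holds, $\mu$ is continuous at the points of $u^\star(Z)$, $d\ge3$, and $d/2<p<d$.

An exponent $p>2$ as in (C4) exists for every $\alpha>0$ if $d\ge2$, and for $\alpha>1/2$ if $d=1$. We put $k=1$ under (C2)–(C4), and $k=(p+d)/(2p)$ under (C5). We also put

$$\beta=\alpha-\tfrac12\ \text{ under (C3)},\qquad \beta=\alpha-1+\tfrac dp\ \text{ under (C4)}. \tag{2.2}$$

In the lemmas and proofs we write $v=u^\star$.

**Lemma 2.1.** *Let $\nu$ be bounded and Borel, and let $\nabla v\neq0$ almost everywhere. If $u\to v$ in $X$, then $\nu(u)\to\nu(v)$ in $L^m$ for every $m<\infty$.*

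*Proof.* Let $M$ be a primitive of $\nu$. By (F2),
$$(\nu(u)-\nu(v))\nabla v=\nabla(M(u)-M(v))-\nu(u)\nabla(u-v)\to0\quad\text{in }L^p.$$
So $\nu(u)\to\nu(v)$ in measure, and $\nu$ is bounded. □

For $0<\delta\le1$ set
$$\mu_\delta(t)=\int_0^1\mu(t+\tau\delta)\,d\tau,\qquad q_\delta(t)=\frac{\mu(t+\delta)-\mu(t)}{\delta}.$$
Thus $\mu_\delta'=q_\delta$ almost everywhere, and $[u+\delta,u;F]h=h-G(q_\delta(u)h)$. We identify a bounded function with the corresponding multiplication operator from $X$ to $W^{-1,p}$. Further, let
$$w=\frac1{\max\{|\nabla v|,\sqrt\delta\}},\quad \xi=w^2\nabla v,\quad \chi=\xi\cdot\nabla v,\quad S_\delta=\{|\nabla v|^2\le\delta\},\quad H=1+|\nabla^2v|.$$
Then $|\xi|\le w$, $|\operatorname{div}\xi|\le CHw^2$ and $0\le\chi\le1$. Moreover $\chi=1$ outside $S_\delta$, and $w^2=1/\delta$ on $S_\delta$.

For bounded $\theta\ge0$, let $K_\delta(\theta)$ be the least $K$ such that

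$$\int\theta\,\big(w|\nabla h||\varphi|+w|h||\nabla\varphi|+Hw^2|h\varphi|\big)\le K, \tag{2.3}$$

$$\int\theta w|\nabla\eta||h\varphi|\le K\delta^{1-k},\qquad \int_{S_\delta}\theta|\varphi|\le K\delta^k \tag{2.4}$$

for all $h,\eta$ in the unit ball of $X$ and all $\varphi\in C_c^\infty(D)$ with $\|\nabla\varphi\|_{p'}\le1$. It is finite, because $w$ is bounded and $H$ lies in every $L^m$, $m<\infty$. Hence
$$\langle V_\delta h,\varphi\rangle=\int(1-\chi)q_\delta(v)h\varphi-\int\mu(v)\operatorname{div}(\xi h\varphi)$$
defines a bounded operator $V_\delta:X\to W^{-1,p}$. Given $u=v+e$, we use the particular function

$$\begin{aligned}\theta={}&|\mu(u)-\mu(v)|+|\mu(u+\delta)-\mu(v)|+|\mu(v+\delta)-\mu(v)|\\&+\int_0^1\big(|\mu(u+\tau\delta)-\mu(v)|+|\mu(v+\tau e)-\mu(v)|\big)\,d\tau.\end{aligned} \tag{2.5}$$

Finally, let $\sigma(\delta)$ be the supremum of $|\mu(v(s)+t)-\mu(v(s))|$ over $s\in S_\delta$ and $0\le t\le\delta$, with $\sigma(\delta)=0$ if $S_\delta$ is empty.

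**Lemma 2.2.** *Let $N>0$, $0<\delta'\le\delta\le1$ and $\|e\|\le N\delta^k$. With $C$ independent of $e$, $\delta$ and $\delta'$,*

$$\|q_\delta(u)-V_\delta\|\le CK_\delta(\theta), \tag{2.6}$$

$$\|\mu(u)-\mu(v)-V_\delta e\|_{W^{-1,p}}\le CK_\delta(\theta)\,\delta^k, \tag{2.7}$$

$$\|V_\delta-V_{\delta'}\|\le C\sigma(\delta)K_{\delta'}(1). \tag{2.8}$$

*Proof.* By (F2), $\xi\cdot\nabla\mu_\delta(u)=q_\delta(u)(\chi+\xi\cdot\nabla e)$. Integration by parts gives

$$\begin{aligned}\langle(q_\delta(u)-V_\delta)h,\varphi\rangle={}&-\int(\mu_\delta(u)-\mu(v))\operatorname{div}(\xi h\varphi)\\&+\int(1-\chi)(q_\delta(u)-q_\delta(v))h\varphi-\int q_\delta(u)(\xi\cdot\nabla e)h\varphi.\end{aligned} \tag{2.9}$$

We have $|\mu_\delta(u)-\mu(v)|\le\theta$ and $|q_\delta(u)|+|q_\delta(v)|\le\theta/\delta$. So (2.3) bounds the first two integrals. By (2.4), the third is at most $\delta^{-k}\|e\|K_\delta(\theta)$. This proves (2.6).

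Let $M$ be a primitive of $\mu$ and $\widetilde\mu=\int_0^1\mu(v+\tau e)\,d\tau$. Then $\widetilde\mu e=M(u)-M(v)$, so
$$\xi\cdot\nabla(\widetilde\mu e)=\chi(\mu(u)-\mu(v))+\mu(u)\,\xi\cdot\nabla e.$$
Integrating by parts again, we get
$$\begin{aligned}\langle\mu(u)-\mu(v)-V_\delta e,\varphi\rangle={}&-\int(\widetilde\mu-\mu(v))\,e\operatorname{div}(\xi\varphi)-\int(\mu(u)-\mu(v))(\xi\cdot\nabla e)\varphi\\&+\int(1-\chi)\big(\mu(u)-\mu(v)-q_\delta(v)e\big)\varphi.\end{aligned}$$
By (2.3) and (2.4), this is at most $CK_\delta(\theta)(\|e\|+\delta^k)$, which proves (2.7).

Let primes mark the objects belonging to $\delta'$. Since $(\chi'-\chi)q_\delta(v)=(\xi'-\xi)\cdot\nabla\mu_\delta(v)$, we have
$$\langle(V_\delta-V_{\delta'})h,\varphi\rangle=\int(1-\chi')(q_\delta(v)-q_{\delta'}(v))h\varphi-\int(\mu_\delta(v)-\mu(v))\operatorname{div}((\xi'-\xi)h\varphi).$$
The first integrand is at most $2\sigma(\delta)w'^2|h\varphi|$. The second vanishes outside $S_\delta$, and on $S_\delta$ we have $|\mu_\delta(v)-\mu(v)|\le\sigma(\delta)$. As $w\le w'$, (2.8) follows from (2.3). □

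**Lemma 2.3.** *Suppose that one of (C2)–(C5) holds. Then $V=\lim_{\delta\to0}q_\delta(v)$ exists in operator norm, $GV$ is compact, and $A=I-GV$ is the Fréchet derivative of $F$ at $v$. For every $N$,*

$$\sup\{\|[u+\delta,u;F]-A\|:\ \|u-v\|\le N\delta^k\}\to0\qquad(\delta\to0). \tag{2.10}$$

*Under (C2) we also have*

$$\sup\{\|[y,u;F]-A\|:\ \|y-v\|\le\delta,\ \|u-v\|\le\delta\}\to0\qquad(\delta\to0). \tag{2.11}$$

*If (C3) or (C4) holds and $\mu$ is $\alpha$-Hölder on $\mathbb R$, then $\|F(u)-A(u-v)\|=O(\|u-v\|^{1+\beta})$ and the supremum in (2.10) is $O(\delta^\beta)$. If moreover $\alpha=1$, so is the supremum in (2.11).*

*Proof.* Each operator $h\mapsto G(q_\delta(v)h)$ is compact, so compactness of $GV$ follows once the limit exists.

*Case (C2).* Take $V=\mu'(v)$. Since $p>d$, we have $\|G(qh)\|\le C\|q\|_p\|h\|$. Lemma 2.1 with $\nu=\mu'$ gives (2.11), and hence (2.10). Differentiability follows from $F(u)=[u,v;F](u-v)$.

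In the other cases it suffices to show that, as $\delta\to0$:

(i) $K_\delta(\theta)\to0$, uniformly for $\|e\|\le N\delta^k$;

(ii) $V_\delta$ converges in norm.

Indeed, (2.6) then gives the existence of $V$ and (2.10), while (2.7) with $\delta^k=\|e\|$ gives differentiability. Note that $\theta$ is uniformly bounded. Under (2.1) it tends to $0$ in every $L^m$, $m<\infty$, by Lemma 2.1.

*Case (C3).* We claim that

$$\int w^2|\psi|\le C\delta^{-1/2}\|\psi\|_{W^{1,1}},\qquad\psi\in W_0^{1,1}(D). \tag{2.12}$$

By a finite partition of unity, we may assume that on the support of $\psi$ either $|\nabla v|\ge c_0>0$, or $\pm\partial_\ell^2v\ge c_0$ for a fixed sign and a fixed unit vector $\ell$. The first situation is trivial. In the second,
$$w^2\le\frac2{(\partial_\ell v)^2+\delta}\le\pm\frac{2}{c_0\sqrt\delta}\,\partial_\ell\arctan\frac{\partial_\ell v}{\sqrt\delta},$$
and integration by parts gives (2.12).

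Apply (2.12) to $\psi=h\varphi$ and to $\psi=\varphi$. Since $H$ and $h$ are bounded and $w\le\delta^{-1/2}$, we obtain $K_\delta(1)\le C\delta^{-1/2}$. Also $\|e\|_\infty\le C\delta$, so $\theta\le C\delta^\alpha$. This proves (i).

*Case (C4).* As $p>\max\{d,2\}$, we have $X\subset L^\infty$, and $L^t\subset W^{-1,p}$ for some $t\in(1,p/2)$. Hölder's inequality and the integrability of $H$ give
$$K_\delta(\theta)\le C\big(\|\theta w\|_p+\|\theta w^2\|_{p/2}\big).$$
By (2.1), $w^2\le C/(\rho^2+\delta)$. Taking $1$ in place of $\theta$, we find $K_\delta(1)\le C\delta^{d/p-1}$.

Near $z\in Z$, (2.1) gives $|v-v(z)|\le C\rho^2$. So all arguments of $\mu$ in (2.5) lie within $C(\rho^2+\delta)$ of $v(z)$. Consequently $\theta\le C(\rho^2+\delta)^\alpha$, and away from $Z$ this holds because $\theta$ is bounded. Thus
$$\theta w^2\le C\rho^{2\alpha-2}\in L^{p/2},$$
since $(1-\alpha)p<d$. Moreover $\theta w^2\le C\theta\rho^{-2}\to0$ in measure. Dominated convergence, along any admissible sequence of pairs $(e,\delta)$, gives $\|\theta w^2\|_{p/2}\to0$. Since $\|\theta w\|_p^2\le C\|\theta w^2\|_{p/2}$, (i) follows.

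*Convergence and rates under (C3) and (C4).* In both cases $\sigma(\delta)\le C\delta^\alpha$ and $K_\delta(1)\le C\delta^{\beta-\alpha}$. So (2.8) gives $\|V_\delta-V_{\delta'}\|\le C\delta^\beta$ for $\delta/2\le\delta'\le\delta$. Summation over dyadic scales proves (ii), with $\|V_\delta-V\|\le C\delta^\beta$. If $\mu$ is $\alpha$-Hölder on $\mathbb R$, then $K_\delta(\theta)\le C\delta^\alpha K_\delta(1)\le C\delta^\beta$, and the first two rates follow.

Now let $\mu$ be Lipschitz, $\alpha=1$ and $\|e\|\le\delta$. Identity (2.9) remains true with $\mu(u)$ and $\mu'(u)$ in place of $\mu_\delta(u)$ and $q_\delta(u)$. The functions $|\mu(u)-\mu(v)|$, $\delta|\mu'(u)|$ and $\delta|q_\delta(v)|$ are at most $C\delta$. Hence
$$\|\mu'(u)-V_\delta\|\le C\delta K_\delta(1)\le C\delta^\beta.$$
Averaging over the segment from $u$ to $y$ gives the rate in (2.11).

*Case (C5).* We first show that $H^{1/2}/\rho$ lies in weak $L^d$. Let $z\in Z$. Since $|v-v(z)|\le C\rho^2$ near $z$ and $\Delta v$ is bounded, the scaled interior $W^{2,d}$ estimate [7, Theorem 9.11] gives $\int_{|s-z|<r}H^d\le Cr^d$ for small $r$. Summing over dyadic annuli, we obtain for $t\ge1$
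$$|\{H>t^2\rho^2\}|\le Ct^{-d}+t^{-2d}\int_{\rho>1/t}H^d\rho^{-2d}\le Ct^{-d},$$
as required.

Put $a=\|(\theta H)^{1/2}w\|_{d,\infty}$, so that $\|\theta w\|_{d,\infty}\le Ca$. Both $p$ and $p'$ are less than $d$. By (F3), the integral in (2.3) is at most $C(a+a^2)$.

Define $m\in(d,\infty)$ by $1/m=2/d-1/p$. By the Sobolev inequality and $\theta w\le C\delta^{-1/2}$, the first integral in (2.4) is at most
$$C\|\theta w\|_m\le Ca^{d/m}\delta^{-(1-d/m)/2}=Ca^{d/m}\delta^{1-k}.$$
Since $|S_\delta|\le C\delta^{d/2}$, the second is at most
$$\sqrt\delta\,|S_\delta|^{1/p}\|\theta w\varphi\|_{p'}\le Ca\delta^k.$$
Thus $K_\delta(\theta)\le C(a^{d/m}+a^2)$. The same estimate with $1$ in place of $\theta$ shows that $K_\delta(1)\le C$. Continuity of $\mu$ at $v(Z)$ gives $\sigma(\delta)\to0$, so (2.8) proves (ii).

For (i) we show that $a\to0$. Given $\varepsilon>0$, choose $r_0>0$ such that $\theta\le\varepsilon$ wherever $\rho$, $|e|$ and $\delta$ are at most $r_0$. Three sets contribute to $a$.

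- The set $\{\rho\le r_0,\ |e|\le r_0\}$ contributes at most $C\sqrt\varepsilon$.
- On $\{\rho>r_0\}$ the weight $w$ is bounded, and $\|\theta H\|_{d/2}\to0$.
- The set $E=\{|e|>r_0\}$ has measure at most $C(r_0)\delta^{kp^*}$, where $p^*=pd/(d-p)>d$. It contributes at most $C\delta^{-1/2}|E|^{1/(2d)}$, which tends to $0$.

This proves (i). □

The R-order of a null sequence $\varepsilon_n\geq0$ is the supremum of the $r\geq1$ for which $\limsup\varepsilon_n^{1/r^n}<1$. Put $r_\lambda(\beta)=(1+\sqrt{1+4\beta})/2$ for $\lambda<1$, and $r_1(\beta)=1+\beta$. Both iterations stop if $F(u_n)=0$.

**Theorem 2.4.** *Suppose that (C1) and one of (C2)–(C5) hold. Then there are $R>0$ and a non-decreasing function $\omega_0$, with $\omega_0(0+)=0$ and $\omega_0(2R)\le1/2$, such that the following hold for all $\lambda\in[0,1]$ and $u_{-1},u_0\in B(u^\star,R)$.*

(a) *Method (1.6) is well defined, remains in $B(u^\star,R)$ and converges Q-superlinearly to $u^\star$. Its errors $e_n=u_n-u^\star$ satisfy*

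$$\|e_{n+1}\|\le\omega_0\big(\|e_n\|+(1-\lambda)\|e_{n-1}\|\big)\,\|e_n\|. \tag{2.13}$$

*Under (C2), the same is true of method (1.3).*

(b) *If (C3) or (C4) holds and $\mu$ is $\alpha$-Hölder on $\mathbb R$, one can take $\omega_0(t)=Ct^\beta$. The R-order of (1.6) is then at least $r_\lambda(\beta)$. For $\alpha=1$, this also applies to (1.3).*

(c) *If $\mu$ is Lipschitz, $p>d\ge2$ and (2.1) holds, then the R-order of (1.3) in the maximum norm is at least $(1+\sqrt5)/2$ for $\lambda<1$, and at least $2$ for $\lambda=1$.*

*Proof.* By (C1), (2.10) and the Banach lemma, $A$ is invertible. Put $N=2\|A^{-1}\|$. Differentiability at $v$ gives, in a ball around $v$,

$$\|u-v\|/N\le\|F(u)\|\le C\|u-v\|. \tag{2.14}$$

Let $u_{n-1},u_n\in B(v,R)$ with $u_n\ne v$, and put $t_n=\|e_n\|+(1-\lambda)\|e_{n-1}\|$. By (2.14),
$$\|e_n\|/N\le\delta_n^k\le Ct_n.$$
Hence (2.10) applies to $A_n=[u_n+\delta_n,u_n;F]$. For small $R$, the operator $A_n$ is invertible with $\|A_n^{-1}\|\le N$, and
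$$e_{n+1}=A_n^{-1}\big((A_n-A)e_n-(F(u_n)-Ae_n)\big).$$
Lemma 2.3 now gives (2.13). Decrease $R$ so that $\omega_0(2R)\le1/2$. Then $\|e_{n+1}\|\le\|e_n\|/2$, and induction proves (a) for (1.6). For (1.3), use (2.11) and $\|y_n-v\|\le t_n$ instead.

The rates in Lemma 2.3 give $\omega_0(t)=Ct^\beta$. For $n\geq1$ we then have $\|e_{n+1}\|\le C\|e_{n-1}\|^\beta\|e_n\|$, and $\|e_{n+1}\|\le C\|e_n\|^{1+\beta}$ if $\lambda=1$. These recurrences yield the orders in (b), see [14, Section 9.2].

For (c), we have $A=I-G\mu'(v)$. Let $d<\widetilde p\le p$. Elements of the kernel of $A$ in $W^{1,\widetilde p}$ are bounded, so they belong to $X$ by (F1) and therefore vanish. By compactness $A$ is invertible on $W^{1,\widetilde p}$, so (C1) and (C4) hold there with $\alpha=1$. The sequence (1.3) does not depend on the norm and converges in $W^{1,\widetilde p}$. Thus (b) applies to its tail with $\beta=d/\widetilde p$. Now let $\widetilde p\downarrow d$. □

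**Remark 2.5.** (a) Under any of (C2)–(C5), condition (C1) is equivalent to the injectivity of $A$, because $GV$ is compact. It holds if $\mu(t)-\kappa t$ is non-increasing for some $\kappa$ below the first Dirichlet eigenvalue. Indeed, $Ah=0$ implies $h\in W_0^{1,p}\subset W_0^{1,p'}$ and

$$\int|\nabla h|^2=\lim_{\delta\to0}\int q_\delta(v)h^2, \tag{2.15}$$

and the right side is at most $\kappa\int h^2$.

(b) If $g$ is constant and $\mu$ is Lipschitz, every non-constant solution has $\nabla v\ne0$ almost everywhere. Each $\partial_iv$ solves $-\Delta h=\mu'(v)h$. A solution of such an equation with bounded potential vanishes identically if it vanishes on a set of positive measure, see [6]. Constant solutions lying at a kink, such as the zero solution in [1, Example 3.2], are not covered by Theorem 2.4.

(c) If $p>d$, only the values of $\mu$ near the range of $u^\star$ matter, so the assumptions on $\mu$ are needed only locally. Unlike [1], we do not give an explicit radius.

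We next turn to uniqueness. Generic finiteness of the solution set is classical for differentiable nonlinearities [17, 19]. Lemma 2.3 extends it to a class containing nowhere differentiable ones.

**Proposition 2.6.** (a) *Under the hypotheses of Theorem 2.4, $u^\star$ is the only solution in $B(u^\star,R)$.*

(b) *Let $\mu$ be bounded and $\alpha$-Hölder with $1/2<\alpha<1$, let $p>\max\{2,d\}$, and put*
$$\mathcal U=\{g\in C^\alpha(\overline D):\ \min g+\inf\mu>0\}.$$
*For all $g$ in an open dense subset of $\mathcal U$, the solution set of (1.4) is finite and non-empty, and every solution satisfies (C1) and (C3).*

*Proof.* Part (a) follows from (2.14).

For (b), solutions exist by Schauder's fixed point theorem. Fix $g_0\in\mathcal U$ and let $F$ be its operator. Let $\Sigma$ be the set of all solutions for data $g$ in a small ball around $g_0$. By (F1) and the Schauder estimates [7], $\Sigma$ is bounded in $C^{2,\alpha}(\overline D)$. In particular, the solution set $\Sigma_0$ for $g_0$ is compact in $X$, and solutions for $g\to g_0$ approach $\Sigma_0$.

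On $\Sigma$ we have $\Delta u\le-c_0<0$. So (C3) holds at every $u\in\Sigma$. The partition of unity in (2.12), and hence all constants in Lemma 2.3, can be chosen independently of $u$. Changing $g$ only adds a fixed vector to $F$. Writing $A_u$ for the derivative at $u$, we get for nearby $u,u'\in\Sigma$

$$\|F(u')-F(u)-A_u(u'-u)\|\le C\|u'-u\|^{1+\beta},\qquad\|A_{u'}-A_u\|\le C\|u'-u\|^\beta. \tag{2.16}$$

For the second bound, compare both operators with $[u+\delta,u;F]$, where $\delta=\|u'-u\|$.

Call $g$ *good* if $A_u$ is invertible at all its solutions. By compactness and (2.16), good data form an open set. By compactness and (a), they have finitely many solutions. It remains to approximate $g_0$ by good data.

Let $X_0=W_0^{1,p}(D)$. Each $A_u$ is Fredholm of index zero on $X_0$, and its kernel lies in $X_0$. Since $G(C^\infty(\overline D))$ is dense in $X_0$ and $\Sigma_0$ is compact, there is a finite-dimensional space $E\ne\{0\}$ of smooth functions such that
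$$L_u(h,\eta)=A_uh-G\eta$$
maps $X_0\times E$ onto $X_0$ for all $u\in\Sigma_0$.

Fix $v\in\Sigma_0$, and let $\pi$ be a bounded projection onto $Y=\ker L_v$. Then $\dim Y=\dim E$. For $u\in\Sigma$ near $v$, the map $(L_u,\pi)$ is an isomorphism onto $X_0\times Y$ with uniformly bounded inverse.

Consider the pairs $z=(u,\eta)$ with $F(u)=G\eta$ in a small closed neighbourhood of $z_0=(v,0)$. These are the nearby solutions for the data $g_0+\eta$. For two such pairs, (2.16) gives $L_u(z'-z)=O(\|z'-z\|^{1+\beta})$. Therefore
$$\|z'-z\|\le C\|\pi(z'-z)\|,\qquad z'-z=T_u\pi(z'-z)+o(\|\pi(z'-z)\|),$$
where $T_u:Y\to\ker L_u$ inverts $\pi$.

Thus $\eta$ is a Lipschitz function of $\pi(z-z_0)$ on a compact subset of $Y$. It has a derivative relative to that set, namely the $E$-component of $T_u$. If $A_uh=0$ with $h\ne0$, then $(h,0)\in\ker L_u$, so this derivative is singular.

Extend $\eta$ to a Lipschitz map on $Y$. Its derivative agrees with the relative one almost everywhere on the compact set. By the area formula, the values of $\eta$ at which some $A_u$ is singular form a null set. Finitely many such neighbourhoods contain all solutions for small $\eta$. Hence $g_0+\eta$ is good for almost every small $\eta\in E$. □

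**Remark 2.7.** The ball of convergence survives Galerkin discretization with exact integration, down to the discretization error. Assume the hypotheses of Theorem 2.4. Let $P_j$ be uniformly bounded linear projections of $W_0^{1,p}$ converging pointwise to $I$, and put
$$F_j(u)=u-f-P_jG\mu(u),\qquad \eta_j=\|(I-P_j)(u^\star-f)\|.$$
Since $GV$ is compact, $\widetilde A_j=I-P_jGV$ tends to $A$ in norm. With $e=u-u^\star$,
$$F_j(u)=F_j(u^\star)+\widetilde A_je+P_j(F(u)-Ae),\qquad [y,u;F_j]-\widetilde A_j=P_j([y,u;F]-A),$$
and $\|F_j(u^\star)\|=\eta_j$. So the proof of Theorem 2.4(a) applies to $F_j$ as long as $\|e_n\|$ exceeds a fixed multiple of $\eta_j$. It gives (2.13) with an added term $C\eta_j$, where $R$, $\omega_0$ and $C$ can be chosen the same for all large $j$. Quadrature errors are not treated here.

## 3. Examples

The first two examples verify the hypotheses for very rough nonlinearities. The third shows the limits of Theorem 2.4.

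**Example 3.1.** Let $\mu$ be *any* bounded Borel function. It may be, for instance, the indicator of a set that meets every interval in positive but not full measure. Consider
$$u''+\mu(u)=0,\qquad u(0)=0,\quad u(1)=b,$$
where $|\mu|\le L$ and $b>L/2>0$.

Let $M$ be a primitive of $\mu$. As $E$ decreases from $\infty$ to $\max_{[0,b]}M$, the integral $\int_0^b(2(E-M))^{-1/2}$ increases continuously from $0$ to at least $\sqrt{2b/L}>1$. Choose $E$ so that it equals $1$. Then $v'=\sqrt{2(E-M(v))}$, $v(0)=0$, defines a solution with $v'>0$. So (C4) holds with $Z=\emptyset$, $\alpha=1$ and any $p>2$.

If $Ah=0$, then (2.15) gives
$$\int h'^2=\lim_{\delta\to0}\int(\mu_\delta(v))'\,\frac{h^2}{v'}=\int v''\Big(\frac{h^2}{v'}\Big)'.$$
This says that $\int v'^2\,((h/v')')^2=0$, and hence $h=0$. So (C1) holds, and (1.6) converges locally and Q-superlinearly to $v$.

**Example 3.2.** Let $D$ be the unit ball of $\mathbb R^d$, $d\ge3$, and let $g=1$, $b=0$ and $\max\{2,d/2\}<p<d$. Let $\mu$ be any continuous function with $|\mu|\le\varepsilon\le1/2$.

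Schauder's theorem gives a radial solution $v$. Integrating the radial equation shows that $|s|/(2d)\le|\nabla v(s)|\le3|s|/(2d)$. Thus (C5) holds, and $K_\delta(1)\le C$ with $C$ independent of $\mu$. By the definition of $V_1$ and (2.8),
$$\|V\|\le\|V_1\|+\|V-V_1\|\le C\varepsilon.$$
So (C1) holds for small $\varepsilon$, and Theorem 2.4(a) applies. The restriction concerns only the amplitude of $\mu$. Its modulus of continuity is arbitrary.

**Example 3.3.** Let $D$ be the unit ball, $g=2d$, $b=-1$ and
$$\mu(t)=-\min\{t_+,1\}^\alpha,\qquad v(s)=-|s|^2.$$
Take $0<\alpha\le1$ and $\beta^*=\alpha$ if $d\ge2$. Take $1/2\le\alpha\le1$ and $\beta^*=\alpha-1/2$ if $d=1$. Let $p>\max\{2,d\}$ and $k=1$, and scale the norm so that $\|\cdot\|\ge2\|\cdot\|_\infty$. Start (1.6) from $u_{-1}=u_0=v-\varepsilon$, with any constant $\varepsilon>0$.

Put $z_n=v-u_n$ and $Q_n=-q_{\delta_n}(u_n)\ge0$. If $z_n>0$ in $D$, then $\mu(u_n)=0$ and $F(u_n)=-z_n$. Hence $\delta_n\ge2\|z_n\|_\infty$ and

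$$-\Delta z_{n+1}+Q_nz_{n+1}=Q_nz_n,\qquad z_{n+1}=0\ \text{ on }\partial D. \tag{3.1}$$

By the strong maximum principle, $z_n>0$ in $D$ for all $n$.

Suppose that the iteration converges Q-superlinearly. Then for large $n$ the shifts decrease and are at most $1/4$. Let $D_n$ and $D_n'$ be the closed balls about $0$ with radii $\sqrt{\delta_n}/2$ and $\sqrt{\delta_n}$, and put $m_n=\min_{D_n'}z_n$. We have $Q_n=0$ outside $D_n'$, and $Q_n\ge a_n:=4^{-\alpha}\delta_n^{\alpha-1}$ on $D_n$.

Let $\phi=G1_{D_n}$. Radial integration shows that $c\phi(0)\le\phi\le\phi(0)$ on $D_n'$, with $c>0$ independent of $n$. It also gives $\phi(0)\ge c\delta_n$ if $d\ge2$, and $\phi(0)\ge c\sqrt{\delta_n}$ if $d=1$. The function
$$\psi=\tfrac12\min\{1,a_n\phi(0)\}\,m_n\,\phi/\phi(0)$$
satisfies $-\Delta\psi\le\tfrac12a_nm_n1_{D_n}\le Q_n(z_n-\psi)$. Comparison in (3.1) gives $z_{n+1}\ge\psi$, and so

$$m_{n+1}\ge c\,\delta_n^{\beta^*}m_n. \tag{3.2}$$

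Now $\delta_n\ge\|e_n\|\ge m_n$, and $\delta_n\ge cm_{n-1}$ for large $n$ if $\lambda<1$. If $\beta^*>0$, then (3.2) gives $-\log m_n=O(r_\lambda(\beta^*)^n)$, so the R-order is at most $r_\lambda(\beta^*)$. For admissible $p$, condition (C1) holds by Remark 2.5(a). The order of (1.6) in Theorem 2.4(b) is therefore optimal for $d=1$. For $d\ge2$ it is optimal up to a loss that vanishes as $p\downarrow d$.

Finally, let $d=1$ and $\alpha=1/2$. Then (3.2) bounds $\|e_n\|$ below by a geometric sequence, so superlinear convergence is impossible. Yet (C1) holds. Indeed, if $[v+\delta,v;F]h=h_0$, then $y=h-h_0$ vanishes on $\partial D$ and solves $-y''+Qy=-Qh_0$, where $Q=-q_\delta(v)\ge0$ and $\|Q\|_1\le2$. The maximum principle gives $\|y\|_\infty\le\|h_0\|_\infty$, so $\|y''\|_1\le4\|h_0\|_\infty$ and $\|h\|\le C\|h_0\|$. Thus, for $d=1$, the requirement $\alpha>1/2$ in Theorem 2.4 cannot be weakened to $\alpha\ge1/2$.
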